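\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\opt}{\mathbf{opt}}

\title{Admissible priority lists with limited resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cluster of patients shares a fixed number of treatments, ranking by the conditional risk difference maximizes the expected number of survivors. Other rankings might still be defended by a concern for the rest of the distribution. We determine exactly which ones can. Call a priority list admissible if no allocation regime yields stochastically more survivors. For every population, cluster size and supply, the admissible lists are, up to tie-breaking, those in a one-parameter family that joins the relative mortality reduction, the risk difference and the relative survival gain. We also characterize the admissible lists for ordinal outcomes. In populations with continuously varying risks, the odds-ratio list, the sickest-first list and the lottery are each dominated by a single other list, at all cluster sizes and supplies at once. For large clusters, we show that a linear program bounds the number of lives that can be saved without making any death toll more likely to be exceeded, and we give conditions under which this bound is attained.
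\end{abstract}

\section{Introduction}

Suppose that an intensive care unit has $\kappa$ beds for $n$ patients. Given their covariates, a patient survives with probability $p$ if admitted and $q$ otherwise. A triage guideline usually gives each patient a score and admits those with the $\kappa$ highest scores. The score could be the risk difference $p-q$, a risk ratio, an odds ratio, the severity of illness $1-q$, or a lottery number. These scores order patients differently.

For the mean outcome the choice is settled. Ranking by $p-q$ is optimal for individualized regimes under an average budget \citep{bd,lv}. \citet{sls} introduced cluster regimes, which respect the supply exactly and may use the covariates of all patients, and showed that the same ranking remains optimal. They also gave a compositional g-formula for the entire distribution of the number of survivors. They estimated this distribution, but optimized only its mean.

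However, policy-makers need not value the number of survivors linearly \citep{keeney}. One may fear a catastrophic shift, while another must reach a survival target. This suggests a question that, to our knowledge, has not been asked: \textit{which priority lists can be defended by some attitude to risk, and which can be replaced by a regime that everyone who wants more survivors would prefer?}

Existing work does not answer it. Priority lists have been compared through mean outcomes \citep{yad}, or derived from further criteria such as counterfactual harm \citep{sfz}. Effect measures have long been compared by their interpretation, collapsibility and transportability \citep{sheps,colnet,kenah}, and \citet{phil} showed that conditional and marginal odds ratios can rank treatments differently. The closest result is due to \citet{mpst}. They proved that the statistics which are additive over independent sums and monotone for stochastic dominance are the mixtures of exponential certainty equivalents. This yields an infinite-dimensional class of lists that cannot be improved in any \textit{given} cluster. But a guideline is adopted before the patients arrive, and losses in one cluster can be offset by gains in another.

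We show that this possibility leaves only a one-parameter family (Theorem~\ref{thm:main}), and we extend the characterization to ordinal outcomes (Theorem~\ref{thm:ord}). We then derive an exact formula comparing the survivor distributions of two lists. It shows that a list with a curved level set, the signature of a noncollapsible effect measure, is dominated by another list simultaneously for all $n$ and $\kappa$ (Theorem~\ref{thm:list}). Finally, we find how many lives a dominating regime can save in a large cluster (Theorem~\ref{thm:large}). Proofs are in Appendix~\ref{app}.

\section{Priority lists under resource limitations}

\subsection{Data structure}

A cluster has $n\ge2$ patients and $\kappa\in\{1,\dots,n-1\}$ treatment units. Patient $i$ has covariates $L_i$, discrete or not, and potential outcomes $Y_i^1,Y_i^0\in\{0,1\}$, where $1$ denotes survival. We assume throughout:
\begin{itemize}
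\item[$A1.$] \textbf{Independent patients:} The vectors $(L_i,Y_i^1,Y_i^0)$ are iid and independent of all randomizers. Patient $i$ has outcome $Y_i^{a}$ when assigned treatment $a$.
\item[$A2.$] \textbf{Uncertain outcomes:} For some $\epsilon>0$, the probabilities $p\coloneqq\Pp(Y^1=1\mid L)$ and $q\coloneqq\Pp(Y^0=1\mid L)$ lie in $[\epsilon,1-\epsilon]$.
\end{itemize}
We write $Z=(p,q)$ and $\Delta=p-q$, and let $X$ consist of $L$ and a personal lottery number. Primes refer to a second, independent patient. We take $p$, $q$ and the law of $L$ as known; \citet{sls} study their identification.

\subsection{Cluster regimes, lists and dominance}

A \textit{regime} $G$ is a possibly randomized rule that uses $X_1,\dots,X_n$ to treat exactly $\kappa$ patients. These rules form the class $\Pi_n(\kappa)$ of \citet{sls}. Let $S^G$ be the resulting number of survivors.

A \textit{list} gives each patient a position $U=U(X)$, uniformly distributed on $(0,1)$, and treats the $\kappa$ patients with the smallest positions. We write $S^U$ for its number of survivors. Any score $\Lambda(L)$, with ties broken by lottery, defines a list through its randomized upper quantile. Lists of this form are $L$-rank-preserving regimes in the sense of \citet{sls}.

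\begin{definition}[Admissibility]
A regime $G$ dominates $G'$ if $\Pp(S^G\ge x)\ge\Pp(S^{G'}\ge x)$ for $x=1,\dots,n$, with at least one strict inequality. It strictly dominates $G'$ if all $n$ inequalities are strict. A regime is admissible if no regime dominates it.
\end{definition}

\subsection{Why the question does not arise for individualized regimes}

If patients are treated independently with probabilities $g(X_i)$, the number of survivors is binomial with success probability
\[
\mu(g)\coloneqq\E[gp+(1-g)q].
\]
A rule that maximizes the mean then maximizes every tail probability. Attitudes to risk begin to matter only when the supply is enforced in each cluster.

\section{Characterizing admissible lists}

\subsection{Main result}

For $\alpha\in[0,1]$, define
\[
m_\alpha(r)\coloneqq(1-\alpha)(1-r)+\alpha r,\qquad
\Lambda_\alpha(p,q)\coloneqq\frac{p-q}{m_\alpha(q)}.
\]
Then $\Lambda_0$ is the relative reduction in mortality, $\Lambda_{1/2}$ is twice the risk difference, and $\Lambda_1$ is the relative gain in survival. Each $\Lambda_\alpha$ has level sets that are straight lines of positive slope.

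\begin{theorem}[Admissible lists]\label{thm:main}
A list $U$ is admissible if and only if there is an $\alpha\in[0,1]$ such that, almost surely on $\{U<U'\}$,
\begin{itemize}
\item[(1)] $\Lambda_\alpha(Z)\ge\Lambda_\alpha(Z')$; and
\item[(2)] if $\alpha\in\{0,1\}$ and $\Lambda_\alpha(Z)=\Lambda_\alpha(Z')$, then $\Delta\ge\Delta'$.
\end{itemize}
If no $\alpha$ satisfies (1), the list is strictly dominated.
\end{theorem}

The criterion does not involve $n$ or $\kappa$, and it needs no assumption on the law of $Z$ beyond $A2$. With finitely many patient types, (1) is a system of linear inequalities in the single unknown $\alpha$.

The next result identifies the objectives for which a list is the right kind of regime. With $0^0=1$, let $h_\alpha(s)\coloneqq\sum_{x=1}^s\alpha^{x-1}(1-\alpha)^{n-x}$. This utility is linear for $\alpha=1/2$ and exponential for other $\alpha\in(0,1)$, while $h_0(s)=I(s\ge1)$ and $h_1(s)=I(s=n)$.

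\begin{proposition}\label{prop:util}
Suppose that the support of $Z$ has nonempty interior, and let $h$ be nondecreasing and nonconstant. Some list maximizes $\E[h(S^G)]$ over all regimes if and only if $h$ is a positive affine transformation of some $h_\alpha$. In particular, no list maximizes $\Pp(S^G\ge x)$ when $2\le x\le n-1$.
\end{proposition}

\subsection{Remarks on the characterization}

The optimality of $\Lambda_\alpha$ for $h_\alpha$ reflects the familiar separability of exponential utility. The content of Theorem~\ref{thm:main} is the converse. To compare it with \citet{mpst}, take a probability measure $\nu$ on $\mathbb R$ and the score
\[
\int\frac1t\log\frac{1-p+pe^t}{1-q+qe^t}\,\nu(dt).
\]
Given the covariates of the cluster, this list maximizes a strictly monotone additive statistic of the number of survivors. It is therefore undominated in every given cluster. By Theorem~\ref{thm:main}, it is nevertheless strictly dominated unless its ordering agrees with a single $\Lambda_\alpha$. A similar gap between ex post and ex ante efficiency arises in random assignment \citep{bm}.

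If $p\ge q$ almost surely, handing out unused units never hurts. Theorem~\ref{thm:main} then also holds when competing regimes may treat fewer than $\kappa$ patients. Dominance concerns only the number of survivors, so a dominated list might still be chosen out of concern for who survives.

\subsection{Ordinal outcomes}

In this subsection, outcomes take values in $\{0,\dots,d\}$. Now $p$ and $q$ are the conditional probability vectors of $Y^1$ and $Y^0$, with entries at least $\epsilon$. A regime dominates another if it gives at least the same expectation to every symmetric, coordinatewise nondecreasing function of the $n$ outcomes, and a larger expectation to one such function. For a function $v$ on $\{0,\dots,d\}$, write $v(p)=\sum_yv(y)p_y$.

\begin{theorem}[Ordinal outcomes]\label{thm:ord}
Suppose that $Z$ has a density on the product of the two simplices, and that its support has nonempty interior there. A list is admissible if and only if, for some nonconstant $v$, it almost surely ranks patients by one of the following scores:
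\begin{itemize}
\item[(1)] $v(p)-v(q)$, with $v$ nondecreasing;
\item[(2)] $v(p)/v(q)$, with $v\ge0$ nondecreasing;
\item[(3)] $-v(p)/v(q)$, with $v\ge0$ nonincreasing.
\end{itemize}
\end{theorem}

Dominance uses only the order of the outcome categories. Even so, an admissible list must attach a number to each category and then rank by a difference or ratio of means.

\section{Improving a list by another list}

The dominating regime behind Theorem~\ref{thm:main} depends on $(n,\kappa)$ and is not itself a list. Here we remove both drawbacks.

\subsection{A comparison formula}

Consider lists $U$ and $\tilde U$ with profiles $\bar z(u)=\E[Z\mid U=u]$ and $\tilde z(u)=\E[Z\mid\tilde U=u]$. For $\lambda,u\in[0,1]$ and an indeterminate $y$, define
\begin{align*}
(p_\lambda,q_\lambda)&\coloneqq(1-\lambda)\bar z+\lambda\tilde z,
&(b_p,b_q)&\coloneqq\int_0^u(\tilde z-\bar z),\\
F_1&\coloneqq\int_0^u(1-p_\lambda+yp_\lambda),
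&F_0&\coloneqq\int_u^1(1-q_\lambda+yq_\lambda).
\end{align*}
For $j\in\{0,1\}$, let $\ell_j\coloneqq m_j(q_\lambda(u))\,b_p-m_j(p_\lambda(u))\,b_q$. Finally, let $C_{n,\kappa}\coloneqq n!/\{(\kappa-1)!(n-\kappa-1)!\}$.

\begin{proposition}[Comparison formula]\label{prop:comp}
For any two lists,
\begin{equation}\label{eq:comp}
\sum_{x=1}^n\big\{\Pp(S^{\tilde U}\ge x)-\Pp(S^U\ge x)\big\}y^{x-1}
=C_{n,\kappa}\int_0^1\!\!\int_0^1F_1^{\kappa-1}F_0^{n-\kappa-1}(\ell_0+y\ell_1)\,du\,d\lambda .
\end{equation}
If $\ell_0$ and $\ell_1$ are nonnegative, and are positive on a set of positive measure, then $\tilde U$ strictly dominates $U$ for all $n$ and $\kappa$.
\end{proposition}

The sum $\ell_0+\ell_1=b_p-b_q$ is the difference between the two Qini curves, which are commonly used to compare lists in mean \citep{yad}. Proposition~\ref{prop:comp} splits this difference into two parts that together control the whole distribution.

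\subsection{Uniform domination}

Let $Q_u$ be a version of the conditional law of $Z$ given $U=u$.

\begin{definition}[Improvable positions]
A position $u_0\in(0,1)$ is improvable if $u\mapsto Q_u$ is weakly continuous at $u_0$ and no $\Lambda_\alpha$ is almost surely constant under $Q_{u_0}$.
\end{definition}

\begin{theorem}[Uniform domination]\label{thm:list}
If a list $U$ has an improvable position $u_0$, then there is a single list $\tilde U$ that strictly dominates it for all $n$ and $\kappa$. The gain $\E[S^{\tilde U}-S^U]$ is of order $n$ when $\kappa/n\to u_0$. If $U$ is defined by a continuously distributed score $\Lambda(L)$, then $\tilde U$ can also be defined by a score that depends only on $L$.
\end{theorem}

\citet{kenah} showed that an effect measure is collapsible exactly when its level sets are straight. Theorem~\ref{thm:list} thus gives noncollapsibility a cost that does not depend on the attitude to risk, the cluster size or the supply.

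\begin{corollary}\label{cor:lists}
Suppose that $Z$ has a continuous positive density on a product of two compact intervals. Consider the lists that rank by the odds ratio, by the cumulative hazard ratio $\log q/\log p$, by severity $1-q$, by prognosis under treatment $p$, or by lottery. For each list, all positions except at most one are improvable. Hence each is strictly dominated by another list for all $n$ and $\kappa$.
\end{corollary}

\section{Large clusters}

We now ask how much can be gained by a change to which no attitude to risk would object. Fix a list $U$ and $k\in(0,1)$, let $\kappa=\lfloor nk\rfloor$, and define
\[
V_n\coloneqq\sup\big\{\E[S^G]/n:\ \Pp(S^G\ge x)\ge\Pp(S^U\ge x)\text{ for all }x\big\}.
\]
Let $\mathcal G$ be the set of functions $g(X)\in[0,1]$ with $\E[g]=k$, and let $g_U=I(U\le k)$. In large clusters, the list has mean survival $\mu_U\coloneqq\mu(g_U)$. The best mean survival is $\mu^{\opt}\coloneqq\max_{\mathcal G}\mu(g)$.

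Write $\pi_1(u)=\E[p\mid U\le u]$ and $\pi_0(u)=\E[q\mid U>u]$, and let $\kl(a,b)$ be the Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$. Define
\begin{align*}
\psi_g(\alpha)&\coloneqq\E\big[g\log m_\alpha(p)+(1-g)\log m_\alpha(q)\big],\\
\Psi(\alpha,u)&\coloneqq k\log m_\alpha(\pi_1(u))+(1-k)\log m_\alpha(\pi_0(u))-\kl(k,u),
\end{align*}
and $\Psi^*(\alpha)\coloneqq\max_{u\in(0,1)}\Psi(\alpha,u)$. For a function $\phi$, consider the linear program
\[
\Gamma(\phi)\coloneqq\sup\big\{\mu(g):\ g\in\mathcal G,\ \psi_g(\alpha)\le\phi(\alpha)\text{ for all }\alpha\in[0,\tfrac12]\big\}.
\]
We use two conditions, both satisfied by the lists in Corollary~\ref{cor:lists}.
\begin{itemize}
\item[$B1.$] \textbf{Dense improvability:} The improvable positions are dense in $(0,1)$.
\item[$B2.$] \textbf{Heterogeneous risks:} $\mathrm{Var}(p\mid U\le k)+\mathrm{Var}(q\mid U>k)>0$.
\end{itemize}

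\begin{theorem}[Largest gain under dominance]\label{thm:large}
\leavevmode
\begin{itemize}
\item[(1)] For every list, $\limsup_nV_n\le\Gamma(\Psi^*)$.
\item[(2)] Under $B1$ and $B2$, $\liminf_nV_n\ge\Gamma(\Psi(\cdot,k))$. This bound exceeds $\mu_U$ whenever $\mu^{\opt}$ does, and it equals $\mu^{\opt}$ if
\begin{equation}\label{eq:full}
1-\mu^{\opt}\le\{1-\pi_1(k)\}^k\{1-\pi_0(k)\}^{1-k}.
\end{equation}
\item[(3)] Under $B1$ and $B2$, if $\Psi(\alpha,\cdot)$ has a unique maximizer for each $\alpha\in[0,\frac12]$, then $V_n\to\Gamma(\Psi^*)$.
\end{itemize}
\end{theorem}

The dominance in the definition of $V_n$ is exact and includes both tails. Yet only the risk-averse values $\alpha\le1/2$ appear in the limit, because the upper tail can be protected at no first-order cost. Exponential moments are known to govern stochastic dominance between long iid sums \citep{an,mpst21}, and we borrow that idea. Here the benchmark is not an iid sum, and the dominating regime has to be constructed.

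The maximizer in (3) is unique for the lottery, and more generally when both coordinates of the profile $\bar z$ are convex. Without uniqueness, we claim only the bounds in (1) and (2).

\section{Illustrations}

\subsection{An odds-ratio list}

Consider three equally common types, with $(p,q)$ equal to $(0.4,0.1)$ for type I, $(0.9,0.6)$ for type II, and $(0.7,0.3)$ for type III. Their odds ratios are $6$, $6$ and $49/9$, so the odds-ratio list puts type III last. With two patients and one bed, the options are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Patients present & Treated & $\Pp(S\ge1)$ & $\Pp(S=2)$\\
\midrule
I, III & I & 0.58 & 0.12\\
I, III & III & 0.73 & 0.07\\
II, III & II & 0.93 & 0.27\\
II, III & III & 0.88 & 0.42\\
\bottomrule
\end{tabular}
\end{center}
In either cluster, treating type III raises one probability and lowers the other. Averaged over the two clusters, it raises both by $0.05$. The cause is noncollapsibility: types I and II pooled have $(p,q)=(0.65,0.35)$, an odds ratio of only $3.45$. The list that puts type III first, and leaves I and II tied, has $b_p>0>b_q$ on $(0,1)$. By Proposition~\ref{prop:comp}, it strictly dominates the odds-ratio list for all $n$ and $\kappa$.

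\subsection{When the full gain is out of reach}

Consider two equally common types, $(0.52,0.1)$ and $(0.88,0.5)$. Let $k=1/2$ and let $U$ be the lottery. The unique mean-optimal $g$ treats the first type, and
\[
\psi_g(0)=\tfrac12\log0.24>\tfrac12\log0.21=\Psi^*(0).
\]
By Theorem~\ref{thm:large}(1), $\limsup_nV_n<\mu^{\opt}$. Thus, in large clusters, no regime that is nearly optimal in mean dominates the lottery.

\section{Future directions}

We have treated $p$ and $q$ as known. For two prespecified lists, the criterion in Proposition~\ref{prop:comp} depends only on their profiles, which suggests tests of dominance from data. The limit of $V_n$ remains open in general when $\Psi(\alpha,\cdot)$ has several maximizers. It would also be useful to characterize admissible rules when patients arrive over time or compete for several kinds of treatment.

\appendix
\section{Proofs of main results}\label{app}

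\subsection{Admissibility results}

\subsubsection{Reduction to two patients}

We first work with outcomes in $\{0,\dots,d\}$. Let $\mathcal H$ be the compact convex set of symmetric nondecreasing functions $H$ on $\{0,\dots,d\}^2$ with $H(0,0)=0$ and $H(d,d)=1$. Extend $H$ bilinearly to vectors, and set
\[
D_H(z,z')\coloneqq H(p,q')-H(q,p').
\]
This is the gain from treating a patient of type $z$ instead of one of type $z'$. It is antisymmetric, and $|D_H|\le1$. The next lemma uses a separation argument in the style of \citet{wald}.

\begin{lemma}\label{lem:alt}
Suppose that no $H\in\mathcal H$ satisfies $D_H(Z,Z')\ge0$ almost surely on $\{U<U'\}$. Then some regime gives a strictly larger expectation than the list to every nonconstant, symmetric, nondecreasing function $h$ of the outcomes.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma(X,X')$ range over the $[0,1]$-valued functions. For each $H$,
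\[
\sup_\sigma\E[-\sigma I(U<U')D_H]=\E[I(U<U')\max(-D_H,0)]>0.
\]
The right side is continuous in $H$, so its minimum over $\mathcal H$ is positive. The objective is bilinear and $\mathcal H$ is compact and convex. The minimax theorem therefore gives a single $\sigma$ with $\min_H\E[-\sigma I(U<U')D_H]>0$. For small $\eta>0$, this remains true when $I(U<U')$ is replaced by $I_\eta\coloneqq I(\eta<U<U'<1-\eta)$.

Let $G$ follow the list, except when exactly $\kappa-1$ patients have positions below $\eta$ and exactly two have positions in $(\eta,1-\eta)$. The list treats only the earlier of these two. Call their data $X$ and $X'$, in list order, and let $G$ exchange their treatments with probability $\sigma(X,X')$.

Given which patients fall in each of the three intervals, the outcomes $\mathbf W$ of the other $n-2$ patients are independent of the pair. With $\bar h(y,y')=\E[h(y,y',\mathbf W)]$, it follows that
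\begin{equation}\label{eq:swap}
\E[h(\mathbf Y^G)]-\E[h(\mathbf Y^U)]=C_{n,\kappa}\,\eta^{n-2}\,\E[-\sigma I_\eta D_{\bar h}].
\end{equation}
The vector $\mathbf W$ has full support. If $\bar h(d,d)=\bar h(0,0)$, then $h$ does not depend on its first argument, and by symmetry $h$ is constant. Hence $\bar h$ is a positive affine transformation of an element of $\mathcal H$, and \eqref{eq:swap} is positive.
\end{proof}

For binary outcomes, $\mathcal H$ is parameterized by $H(0,1)=1-\alpha$, and we write $D_\alpha$ for $D_H$. Thus $D_0$ is the gain in the probability that at least one of the pair survives, and $D_1$ is the gain in the probability that both do. Expanding gives
\begin{equation}\label{eq:D}
D_\alpha=(1-\alpha)D_0+\alpha D_1=\Delta\,m_\alpha(q')-\Delta'\,m_\alpha(q),\qquad D_0+D_1=\Delta-\Delta'.
\end{equation}
In particular, $D_\alpha(z,z')$ has the sign of $\Lambda_\alpha(z)-\Lambda_\alpha(z')$.

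\subsubsection{Binary outcomes}

Let $w_\alpha(s)\coloneqq\alpha^s(1-\alpha)^{n-s}$, so that $(2\alpha-1)h_\alpha=w_\alpha-w_\alpha(0)$. Let $r_i$ be the survival probability of patient $i$ under the assigned treatment $A_i$. Given the covariates and treatments, the expectation of $w_\alpha(S)$ is
\begin{equation}\label{eq:prod}
\prod_{i}m_\alpha(r_i)=\prod_im_\alpha(q_i)\prod_{i:A_i=1}\{1+(2\alpha-1)\Lambda_\alpha(Z_i)\},
\end{equation}
and all factors are positive. Consequently, a regime maximizes $\E[h_\alpha(S)]$ if and only if it almost surely treats $\kappa$ patients with the largest values of $\Lambda_\alpha$. For $\alpha=1/2$, the same statement follows from linearity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If no $\alpha$ satisfies (1), then Lemma~\ref{lem:alt} and \eqref{eq:D} give strict domination.

Suppose that $\alpha\in\{0,1\}$ satisfies (1) but not (2). Apply \eqref{eq:swap} with $\sigma=I(D_\alpha=0,\Delta<\Delta')$ and small $\eta$. Where $\sigma=1$, we have $D_\alpha=0$ and $D_{1-\alpha}<0$. Hence no tail probability falls and the mean rises, so the list is dominated. This proves necessity.

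Conversely, suppose that (1) and (2) hold and that $G$ dominates the list. The list maximizes $\E[h_\alpha(S)]$. For $\alpha\in(0,1)$ this is a contradiction, because $h_\alpha$ is strictly increasing. For $\alpha\in\{0,1\}$, the regime $G$ must also be a maximizer, so it treats $\kappa$ patients with the largest $\Lambda_\alpha$. By (2), the list has the largest total $\Delta$ among such choices. Hence $\E[S^G]\le\E[S^U]$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:util}]
Sufficiency follows from \eqref{eq:prod}. If a list is optimal for $h$, it is not strictly dominated, so it satisfies (1) of Theorem~\ref{thm:main} for some $\alpha$. Its allocation must also be almost surely optimal given $Z_1,\dots,Z_n$.

Let $O$ be an open disc in the support of $Z$. Consider the configurations in which the $\kappa$ largest values of $\Lambda_\alpha$ strictly exceed the others, but treating those patients is suboptimal. They form an open set of probability zero, which is therefore disjoint from $O^n$.

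Choose distinct $z,z'\in O$ with $\Lambda_\alpha(z)=\Lambda_\alpha(z')\ne0$. Add $\kappa-1$ points of $O$ with larger scores and $n-\kappa-1$ with smaller scores. The tie can be broken in either direction by a small perturbation, so by continuity both ways of resolving it are optimal. Let $W$ count the survivors among the added patients, and let $\nabla h(x)=h(x)-h(x-1)$. Then
\[
\E[\nabla h(W+1)]\,D_0(z,z')+\E[\nabla h(W+2)]\,D_1(z,z')=0.
\]
By \eqref{eq:D}, $D_0=D_1=0$ would imply $\Delta=\Delta'\neq0$ and then $z=z'$. Since $D_\alpha=0$, the pair $(D_0,D_1)$ is thus a nonzero multiple of $(\alpha,\alpha-1)$. Hence
\[
\E[\alpha\nabla h(W+1)-(1-\alpha)\nabla h(W+2)]=0.
\]
The left side is a polynomial in the $n-2$ added survival probabilities. It vanishes on an open set, and so identically. Setting these probabilities to $0$ or $1$ gives $\alpha\nabla h(x)=(1-\alpha)\nabla h(x+1)$ for $1\le x<n$. Thus $\nabla h$ is proportional to $\nabla h_\alpha$.
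\end{proof}

\subsubsection{Ordinal outcomes}

That transitivity forces a skew-symmetric bilinear comparison into ratio form is an idea from utility theory \citep{fish}. We give a direct local argument.

\begin{proof}[Proof of Theorem~\ref{thm:ord}]
The three scores have no ties almost surely, because their level sets lie in hyperplanes. Their lists are therefore the almost surely unique maximizers of the expectations of $\sum_iv(Y_i)$, $\prod_iv(Y_i)$ and $-\prod_iv(Y_i)$, respectively. These functions are symmetric and nondecreasing, so the lists are admissible.

Now let a list be admissible. By Lemma~\ref{lem:alt}, there is an $H\in\mathcal H$ such that $D\coloneqq D_H$ is almost surely nonnegative on $\{U<U'\}$. So $D(Z,Z')>0$ implies $U<U'$ almost surely. Hence no three points in the support of $Z$ satisfy
\[
D(z_1,z_2)>0,\qquad D(z_2,z_3)>0,\qquad D(z_3,z_1)>0,
\]
since these inequalities define an open set of probability zero.

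Fix $z$ in the interior of the support. Let $T$ be the space of pairs $(\dot p,\dot q)$ of vectors that each sum to zero, and let $N=\{t\in T:D(z,t)=0\}$. Suppose that $t_1,t_2\in N$ have $D(t_1,t_2)>0$, and put $t_3=-t_1-t_2$. For small $\rho>0$, the points $z_i=z+\rho t_i$ form a forbidden cycle, as each of the three values equals $\rho^2D(t_1,t_2)$. Thus $D$ vanishes on $N\times N$. Since $N$ has codimension at most one, $D$ has rank at most two on $T$.

Write $H(y,y')=H_0(y,y')+f(y)+f(y')$, where $f(y)=H(y,0)$. The row and column of $H_0$ indexed by $0$ vanish, and the rank of $D$ on $T$ is twice the rank of $H_0$. If $H_0=0$, then $f$ is nondecreasing and nonconstant, and $D$ compares the scores in (1) with $v=f$.

Otherwise, $H_0(y,y')=\pm v(y)v(y')$ with $v$ nonconstant. Take any $\dot p$ with sum zero and $v(\dot p)=0$, and put $t=(\dot p,0)$. Then $D(t,\cdot)$ vanishes on $T$. If $t\notin N$, then $T=N+\mathbb Rt$ and $D$ would vanish on $T\times T$, which is false. So $0=D(z,t)=-f(\dot p)$. It follows that $f$ is an affine function of $v$.

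Completing the square, and adding a constant to $v$, we obtain $H(y,y')=\pm v(y)v(y')+\text{const}$. Monotonicity of $H$ requires $\pm v(y')\{v(y+1)-v(y)\}\ge0$ for all $y,y'$. So $v$ has one sign, which we may take to be nonnegative, and $\pm v$ is nondecreasing. Finally, $D(z,z')$ has the sign of $\pm\{v(p)/v(q)-v(p')/v(q')\}$. This gives (2) or (3).
\end{proof}

\subsection{Results on domination by lists}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Define
\begin{equation}\label{eq:pgf}
M_\lambda(y)\coloneqq-\binom n\kappa\int_0^1F_1^\kappa\,\partial_u(F_0^{n-\kappa})\,du.
\end{equation}
Conditioning on the position $u$ of the first untreated patient shows that $M_0(y)=\E[y^{S^U}]$ and $M_1(y)=\E[y^{S^{\tilde U}}]$.

Both profiles integrate to $\E[Z]$, so $b_p$ and $b_q$ vanish at $u=0$ and $u=1$. Moreover, $\partial_\lambda F_1=(y-1)b_p$ and $\partial_\lambda F_0=-(y-1)b_q$. The functions $F_1,F_0,b_p,b_q$ are Lipschitz in $u$. We may therefore differentiate \eqref{eq:pgf} and integrate by parts, with no boundary terms:
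\[
\partial_\lambda M_\lambda=C_{n,\kappa}\int_0^1F_1^{\kappa-1}F_0^{n-\kappa-1}\big(\partial_uF_1\,\partial_\lambda F_0-\partial_uF_0\,\partial_\lambda F_1\big)\,du.
\]
The expression in parentheses equals $(y-1)(\ell_0+y\ell_1)$. Integrating over $\lambda$, and using $\E[y^S]-1=(y-1)\sum_{x\ge1}\Pp(S\ge x)y^{x-1}$, gives \eqref{eq:comp}. For $u\in(0,1)$, the polynomial $F_1^{\kappa-1}F_0^{n-\kappa-1}$ has positive coefficients in all degrees $0,\dots,n-2$. The last claim follows by comparing coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $z^\circ$ and $\Sigma$ be the mean and covariance matrix of $Q_{u_0}$, and put $a_\alpha(z)=(m_\alpha(q),-m_\alpha(p))^\top$. By \eqref{eq:D}, $D_\alpha(z,z^\circ)=a_\alpha(z^\circ)^\top(z-z^\circ)$. If $\Sigma a_\alpha(z^\circ)=0$, then $\Lambda_\alpha$ would be constant under $Q_{u_0}$. So the segment $\{\Sigma a_\alpha(z^\circ):\alpha\in[0,1]\}$ avoids the origin. By separation, there is a vector $c$ with $\|c\|_1\le1/2$ such that $\beta\coloneqq2\Sigma c$ satisfies
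\[
a_0(z^\circ)^\top\beta>0,\qquad a_1(z^\circ)^\top\beta>0.
\]

Let $B=(u_0-\eta,u_0+\eta)$, and let $z_B$ and $\Sigma_B$ be the mean and covariance of $Z$ given $U\in B$. Patients outside $B$ keep their positions. A patient in $B$ receives a uniform position in the first half of $B$ with probability $\xi=\frac12+c^\top(Z-z_B)\in[0,1]$, and in the second half otherwise. Since $\E[\xi\mid U\in B]=1/2$, the new position $\tilde U$ is uniform on $(0,1)$. Its profile equals $z_B+2\Sigma_Bc$ on the first half of $B$ and $z_B-2\Sigma_Bc$ on the second.

The function $(b_p,b_q)$ vanishes outside $B$. Integrating from the nearer endpoint of $B$, and using continuity at $u_0$, gives
\[
(b_p,b_q)=(\eta-|u-u_0|)\{\beta+o(1)\},\qquad(p_\lambda,q_\lambda)=z^\circ\pm\lambda\beta+o(1),
\]
uniformly in $u\in B$ and $\lambda$ as $\eta\to0$. Direct expansion shows that $a_j(z^\circ+t\beta)^\top\beta$ does not depend on $t$. Hence
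\[
\ell_j=(\eta-|u-u_0|)\{a_j(z^\circ)^\top\beta+o(1)\},
\]
which is positive on $B$ for small $\eta$. This choice of $\eta$ does not involve $n$ or $\kappa$, and Proposition~\ref{prop:comp} gives strict domination.

At $y=1$, formula \eqref{eq:comp} shows that $\E[S^{\tilde U}-S^U]/n$ is the mean of $b_p-b_q$ under the Beta$(\kappa,n-\kappa)$ law. When $\kappa/n\to u_0$, it tends to $(b_p-b_q)(u_0)>0$.

Finally, suppose that $U$ is defined by a continuously distributed score. Then $U$ is a function of $L$, and the law of $L$ has no atoms. Lyapunov's convexity theorem gives an event $E\subset\{U\in B\}$, determined by $L$, with $\E[I_E\,(1,Z)]=\E[I(U\in B)\,\xi\,(1,Z)]$. Replacing $\xi$ by $I_E$ leaves the profile unchanged. The new list is then defined by a score of $L$ that takes two values on $\{U\in B\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lists}]
For the lottery, every $Q_u$ is the law of $Z$, which lies on no line. Each of the other four scores is a monotone function of a linear form, after applying the logit, the log--log or the identity map to both coordinates. The transformed density is continuous and positive on a rectangle. Hence $Q_u$ is weakly continuous in $u\in(0,1)$ and has a positive density on an arc of a level set. For the two ratios this arc is curved, except at the level $1$. For the other two scores it is parallel to an axis. Apart from that one level, the arc therefore lies in no line of positive slope.
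\end{proof}

\subsection{Large-cluster results}

\subsubsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:large}(1)]
Let $G_n$ be feasible for $V_n$, and put $g_n(x)=n^{-1}\sum_i\Pp(A_i=1\mid X_i=x)$. Then $\E[g_n]=\kappa/n$ and $\E[S^{G_n}]=n\mu(g_n)$. For $\alpha\le1/2$, the function $w_\alpha$ is nonincreasing. Hence
\begin{align*}
e^{n\psi_{g_n}(\alpha)}&\le\E[w_\alpha(S^{G_n})]\le\E[w_\alpha(S^U)]\\
&\le n\binom n\kappa\sup_u\,\{u\,m_\alpha(\pi_1(u))\}^{\kappa}\{(1-u)\,m_\alpha(\pi_0(u))\}^{n-\kappa-1}
\le e^{n\Psi^*(\alpha)+o(n)}.
\end{align*}
The first inequality follows from \eqref{eq:prod} and Jensen's inequality. The second follows from feasibility. The third follows by conditioning on the position of the first untreated patient. For the fourth, both bases are at most one, and the exponents are at least $k(n-c)$ and $(1-k)(n-c)$ with $c=1/\min(k,1-k)$; Stirling's formula then applies.

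The sequence $(g_n)$ is weakly precompact in $L^2$, and $\E[g]$, $\mu(g)$ and $\psi_g(\alpha)$ are weakly continuous in $g$. Every weak limit point is therefore feasible for $\Gamma(\Psi^*)$.
\end{proof}

\subsubsection{A regime that gains at every threshold}

We will combine two regimes. One gains a large amount on average but may lose slightly in the tails. The other, constructed next, covers those losses. For $s_1,s_0\in[0,1]$, define
\[
\mathcal I(u,s_1,s_0)\coloneqq\kl(k,u)+k\,\kl(s_1,\pi_1(u))+(1-k)\,\kl(s_0,\pi_0(u)).
\]

\begin{lemma}\label{lem:reserve}
Assume $B1$. Fix a compact set $J\subset(0,1)$ and $\tau>0$. For all large $n$, there is a regime $G'$ such that
\[
\Pp(S^{G'}\ge x)-\Pp(S^U\ge x)\ge e^{-n\{\mathcal I(u,s_1,s_0)+\tau\}}
\]
whenever $1\le x\le n$, $u\in J$, $s_1,s_0\in[0,1]$ and $|x-nks_1-n(1-k)s_0|\le1$.
\end{lemma}

\begin{proof}
Let $u$ be improvable. Suppose that $\Lambda_\alpha(Z)\ge\Lambda_\alpha(Z')$ almost surely on $\{U\le u<U'\}$. By independence, there is a constant $c$ with $\Lambda_\alpha\ge c$ almost surely on $\{U\le u\}$ and $\Lambda_\alpha\le c$ almost surely on $\{U>u\}$. Weak continuity then gives $\Lambda_\alpha=c$ under $Q_u$, a contradiction. The minimax argument of Lemma~\ref{lem:alt} thus yields $\sigma$ and $c_u>0$ with
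\[
\E[-\sigma D_j\mid U\le u<U']\ge c_u,\qquad j=0,1.
\]

Modify the list only when exactly $\kappa$ positions are at most $u$. In that case, pick a treated and an untreated patient uniformly at random, and exchange their treatments with probability $\sigma$. On this event, the two groups are independent iid samples given $U\le u$ and $U>u$. So the gain at $x$ is at least
\[
c_u\,\Pp\{\mathrm{Bin}(n,u)=\kappa\}\;\Pp(W_1+W_0\in\{x-2,x-1\}),
\]
where $W_1\sim\mathrm{Bin}(\kappa-1,\pi_1(u))$ and $W_0\sim\mathrm{Bin}(n-\kappa-1,\pi_0(u))$ are independent.

There are possible values of $W_1$ and $W_0$, within a bounded distance of $nks_1$ and $n(1-k)s_0$, whose sum is $x-2$ or $x-1$. The standard bound $\Pp\{\mathrm{Bin}(N,r)=j\}\ge(N+1)^{-1}e^{-N\kl(j/N,r)}$ now shows that the gain is at least $e^{-n\mathcal I(u,s_1,s_0)-o(n)}$, uniformly in $x$, $s_1$ and $s_0$.

By $B1$ and uniform continuity, there is a finite set of improvable positions such that moving any $u\in J$ to the nearest of them changes $\mathcal I$ by at most $\tau/2$. Let $G'$ apply one of the corresponding modifications, chosen uniformly at random. All of their gains are nonnegative, and the claim follows.
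\end{proof}

\subsubsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:large}(2) and (3)]
Let $u:[0,1]\to(0,1)$ be continuous, with $u(\alpha)=k$ for $\alpha\ge1/2$, and suppose that $\phi(\alpha)\coloneqq\Psi(\alpha,u(\alpha))\ge\Psi(\alpha,k)$ for all $\alpha$. We prove that $\liminf_nV_n\ge\Gamma(\phi)$. The constant path gives the bound in (2). In (3), the unique maximizer is continuous in $\alpha$ by compactness and equals $k$ at $\alpha=1/2$, so it provides a path with $\phi=\Psi^*$ on $[0,\frac12]$.

\medskip\noindent\textit{Step 1: strict feasibility.} By $B2$ and the strict form of Jensen's inequality,
\begin{equation}\label{eq:slack}
\psi_{g_U}(\alpha)<\Psi(\alpha,k)\le\phi(\alpha)\qquad\text{for }\alpha\ne1/2.
\end{equation}
The list itself gives $\liminf_nV_n\ge\mu_U$. So consider a feasible $g$ with $\mu(g)>\mu_U$. After mixing in an arbitrarily small amount of $g_U$, we may assume that $\psi_g<\phi$ on $[0,\frac12)$. It suffices to show that $\liminf_nV_n\ge\mu(g)$.

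\medskip\noindent\textit{Step 2: constants.} For $a\in\{0,1\}$, let $s_a(\alpha)=\alpha\pi_a(u(\alpha))/m_\alpha(\pi_a(u(\alpha)))$, and put $s=ks_1+(1-k)s_0$. The function $s$ is continuous, with $s(0)=0$, $s(\frac12)=\mu_U$ and $s(1)=1$. Substitution gives
\begin{equation}\label{eq:tilt}
e^{-n\mathcal I(u(\alpha),s_1(\alpha),s_0(\alpha))}=e^{n\phi(\alpha)}/w_\alpha(ns(\alpha)).
\end{equation}
Put $\zeta=\{\mu(g)-\mu_U\}/3$. Choose $0<\rho<\min(\zeta,\epsilon)$ such that
\[
\mathcal I(k,\pi_1(k)+t,\pi_0(k)+t)\le\zeta^2\qquad\text{for }|t|\le\rho.
\]
The set $\{\alpha:|s(\alpha)-\mu_U|\ge\rho\}$ is compact and excludes $1/2$. So there is a $\gamma>0$ such that, on this set, $\phi-\psi_g\ge\gamma$ when $\alpha<1/2$ and $\phi-\psi_{g_U}\ge\gamma$ when $\alpha>1/2$. Fix $\tau=\min(\gamma,\zeta^2)/3$, and take $G'$ from Lemma~\ref{lem:reserve} with $J=u([0,1])$.

\medskip\noindent\textit{Step 3: a regime with a large gain in mean.} Draw treatments independently with probabilities $g(X_i)$, and change as few as possible so that exactly $\kappa$ patients are treated. Only $o_{\Pp}(n)$ changes are needed. Let $r_i^g$ be the resulting survival probabilities, and let $r_i^U$ be those under the list. Let $\mathcal E$ be the event that $\sum_ir_i^g\ge n\{\mu(g)-\zeta\}$ and that, for all $\alpha$,
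\[
\frac1n\sum_i\log m_\alpha(r_i^g)\le\psi_g(\alpha)+\tau,\qquad
\frac1n\sum_i\log m_\alpha(r_i^U)\le\psi_{g_U}(\alpha)+\tau.
\]
The summands are bounded and uniformly Lipschitz in $\alpha$, and the list differs from the rule $g_U$ for $o_{\Pp}(n)$ patients. Hence $\Pp(\mathcal E)\to1$.

Let $G''$ use the new allocation on $\mathcal E$ and the list otherwise. Then $\E[S^{G''}]/n\to\mu(g)$. Its loss at $x$, namely $\Pp(S^U\ge x)-\Pp(S^{G''}\ge x)$, is at most
\[
\min\big\{\Pp(\mathcal E,\,S^{G''}\le x-1),\ \Pp(\mathcal E,\,S^U\ge x)\big\}.
\]

\medskip\noindent\textit{Step 4: covering the losses.} We compare this loss with the gain of $G'$ in three ranges.
\begin{itemize}
\item Suppose that $|x-n\mu_U|\le n\rho$. On $\mathcal E$, the conditional mean of $S^{G''}$ exceeds $x$ by at least $n\zeta$. By Hoeffding's inequality, the loss is at most $e^{-2n\zeta^2}$. The gain is at least $e^{-n(\zeta^2+\tau)}$.
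\item Suppose that $x<n(\mu_U-\rho)$. Choose $\alpha<1/2$ with $ns(\alpha)=x-1$. By \eqref{eq:prod} and Markov's inequality, the loss is at most $e^{n\{\psi_g(\alpha)+\tau\}}/w_\alpha(x-1)$. By \eqref{eq:tilt}, the gain is at least $e^{n\{\phi(\alpha)-\tau\}}/w_\alpha(x-1)$.
\item Suppose that $x>n(\mu_U+\rho)$. Choose $\alpha>1/2$ with $ns(\alpha)=x$. In the same way, the loss is at most $e^{n\{\psi_{g_U}(\alpha)+\tau\}}/w_\alpha(x)$, and the gain is at least $e^{n\{\phi(\alpha)-\tau\}}/w_\alpha(x)$.
\end{itemize}
In every range, the gain is at least $e^{n\tau}$ times the loss. So for large $n$, the regime that uses $G'$ with probability $1/n$ and $G''$ otherwise strictly dominates the list. Its mean survival tends to $\mu(g)$, as required.

\medskip\noindent\textit{Step 5: the remaining claims in (2).} Every $g$ has $\psi_g(\frac12)=-\log2$ and $\psi_g'(\frac12)=4\mu(g)-2$. Let $g^{\opt}$ attain $\mu^{\opt}$. If $\mu^{\opt}>\mu_U$, then $\psi_{g^{\opt}}\le\psi_{g_U}$ on $[\alpha_0,\frac12]$ for some $\alpha_0<\frac12$. On $[0,\alpha_0]$, the first inequality in \eqref{eq:slack} has uniform slack. Hence $(1-t)g_U+tg^{\opt}$ is feasible for small $t>0$, and $\Gamma(\Psi(\cdot,k))>\mu_U$.

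Finally, Jensen's inequality gives $\psi_{g^{\opt}}(\alpha)\le\log m_\alpha(\mu^{\opt})$. The function $e^{\Psi(\alpha,k)}-m_\alpha(\mu^{\opt})$ is concave in $\alpha$, because a weighted geometric mean of positive affine functions is concave. It vanishes at $1/2$, and it is nonnegative at $0$ under \eqref{eq:full}. In that case $g^{\opt}$ is feasible.
\end{proof}

\subsubsection{Uniqueness for convex profiles}

Let $\bar z=(\bar p,\bar q)$ have convex coordinates, and let $\alpha\le1/2$. Then $f=m_\alpha(\bar p)$ is concave and at least $\epsilon$. Put $F(u)=\int_0^uf=u\,m_\alpha(\pi_1(u))$. Where $f'(u)>0$, concavity gives $F(u)\le uf(u)$ and $uf'(u)<f(u)$. So $f'F<f^2$ almost everywhere, and $\log F$ is strictly concave. By reflection, so is $\log\{(1-u)m_\alpha(\pi_0(u))\}$. Up to a constant, $\Psi(\alpha,\cdot)$ is a convex combination of these two functions, and therefore has a unique maximizer.

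\end{document}
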